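\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cnd}{Condition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\infint}{\int_{-\infty}^{\infty}}
\newcommand{\ex}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title[Deconvolution for an atomic distribution]{Deconvolution for an atomic distribution: short proofs of the minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that one observes $n$ independent copies of $X=AV+Z,$ where $A,$ $V$ and $Z$ are independent, $A$ is a Bernoulli variable that vanishes with probability $p,$ $V$ has density $f,$ and the law of $Z$ is known. Gugushvili, van Es and Spreij (2011) found the convergence rates of kernel-type estimators of $p$ and $f$ over Sobolev classes, together with matching lower bounds. We give short and self-contained proofs of their results. The risk bound for the estimator of $f$ follows from an algebraic identity and a deterministic inequality for the truncated estimator of $p.$ It uses no tail probabilities, and it shows that sample splitting is unnecessary. The lower bounds for $p$ follow by comparing two explicit mixtures of a Cauchy and a Fej\'er density.
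\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

Let $A,$ $V$ and $Z$ be independent random variables. Suppose that $A$ takes the values $0$ and $1$ with probabilities $p$ and $1-p,$ that $V$ has density $f,$ and that $Z$ has a known density $k.$ Put $Y=AV$ and $X=Y+Z.$ The task is to recover $p$ and $f$ from independent observations $X_1,\ldots,X_n$ on $X.$ This is the deconvolution problem for an atomic distribution, posed by \citet{ejs} for normal $Z$ and by \citet{lee} for other error laws. The case where $p$ is known to vanish is classical density deconvolution, for which see \citet{meister}.

The model describes noisy measurements of an effect that is absent in part of a population. Examples are the effect of mutations on the fitness of a virus, see \citet{lee}, and the response of cells to a reagent in flow cytometry, see \citet{costa}.

We first recall the estimators of \citet{ejs}. The letter $\phi$ with a subscript stands for a characteristic function or a Fourier transform, and $\phi_{emp}(t)=n^{-1}\sum_{j=1}^n e^{itX_j}.$ Both estimators rest on the relation
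\begin{equation}
\label{model}
\phi_X(t)=\bigl(p+(1-p)\phi_f(t)\bigr)\phi_Z(t).
\end{equation}
Let $\phi_Z$ have no zeros, let $g_n,h_n>0$ be bandwidths, and let $u$ and $w$ be kernels whose Fourier transforms are real, symmetric, bounded and supported on $[-1,1].$ Since $\phi_f$ vanishes at infinity, $p$ is estimated by an average over high frequencies,
\begin{equation}
\label{png}
p_{ng_n}=\frac{g_n}{2}\int_{-1/g_n}^{1/g_n}\frac{\phi_{emp}(t)\phi_u(g_nt)}{\phi_Z(t)}dt.
\end{equation}
For $0<\epsilon_n<1$ let $\hat p_{ng_n}$ be the point of $[-1+\epsilon_n,1-\epsilon_n]$ nearest to $p_{ng_n}.$ Solving \eqref{model} for $\phi_f$ then suggests the estimator
\begin{equation}
\label{fnhg}
f_{nh_ng_n}(x)=\frac{1}{2\pi}\infint e^{-itx}\frac{\phi_{emp}(t)-\hat p_{ng_n}\phi_Z(t)}{(1-\hat p_{ng_n})\phi_Z(t)}\phi_w(h_nt)dt.
\end{equation}
By symmetry, \eqref{png} and \eqref{fnhg} are real-valued.

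Asymptotic normality of these estimators was proved in \citet{ejs}, and consistency of their sinc kernel versions in \citet{lee}. Uniform convergence rates and lower bounds are due to \citet{ges}, henceforth GES. Later \citet{costa} used Lepski's method and Bernstein's inequality to obtain adaptive versions for ordinary smooth errors, with additional logarithmic factors in the rates. We know of no earlier simplification of the proofs in GES.

The central result of GES is their Theorem 2, which says that $f_{nh_ng_n}$ attains the rates of classical deconvolution although $p$ is unknown. The obstacle is the random denominator $1-\hat p_{ng_n},$ since bounding it below by $\epsilon_n$ loses a factor $\epsilon_n^{-2}$ in the risk. GES deal with it by separating typical from atypical values of $\hat p_{ng_n}.$ Their argument involves twenty-two terms and six auxiliary lemmas, relies on Hoeffding's inequality, and splits the sample in the ordinary smooth case. We replace it by one observation. The ratio $R=(\hat p_{ng_n}-p)/(1-\hat p_{ng_n})$ satisfies a linear inequality in which it appears on both sides. Solving this inequality shows that $\epsilon_n^{-1}$ multiplies only the stochastic error of $p_{ng_n},$ and not its bias. The stochastic error is smaller than needed by a power of $n,$ so nothing is lost.

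The other long argument in GES is the lower bound for estimation of $p.$ As they do, and as \citet{cai} do in a related problem, we compare two heavy-tailed laws whose characteristic functions agree at low frequencies. GES obtain such laws by perturbing the jump density of a compound Poisson distribution, and they must then prove that the perturbed function is nonnegative. Our laws are convex combinations of probability distributions, so this step disappears. That mixtures of triangular characteristic functions can agree on an interval is a classical fact connected with P\'olya's criterion, cf.\ Section XV.2 of \citet{feller}.

Section \ref{results} states all five theorems of GES, with their numbering, and Section \ref{proofs} proves them. The Appendix contains the only lemma, a standard two-point inequality, which is needed for the lower bounds alone.

\section{Results}
\label{results}

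The upper bounds concern two types of error distribution, ordinary smooth and supersmooth. They are described by the next two conditions.

\begin{cnd}
\label{os}
The function $\phi_Z$ is integrable and has no zeros, and there are $d_0,\beta>0$ such that $|\phi_Z(t)|\geq d_0|t|^{-\beta}$ for all large $|t|.$
\end{cnd}

\begin{cnd}
\label{ss}
The function $\phi_Z$ is integrable and has no zeros, and there are $d_0,\beta,\gamma>0$ and $\beta_0\in\mathbb{R}$ such that $|\phi_Z(t)|\geq d_0|t|^{\beta_0}e^{-|t|^{\beta}/\gamma}$ for all large $|t|.$
\end{cnd}

The target density ranges over a Sobolev ball.

\begin{cnd}
\label{fclass}
For given $\alpha,K_\Sigma>0,$ the density $f$ lies in the class $\Sigma(\alpha,K_\Sigma)$ of probability densities with
\begin{equation*}
N(f)^2:=\infint|\phi_f(t)|^2(1+|t|^{2\alpha})dt\leq K_\Sigma.
\end{equation*}
\end{cnd}

\begin{rem}
Throughout, $n\geq2.$ The constants implied by $\lesssim,$ $\gtrsim$ and $\asymp$ may depend on the law of $Z,$ on the kernels and on the fixed parameters in the statements. They never depend on $n,$ $p,$ $f$ or $t.$ \qed
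\end{rem}

We begin with the estimator of $p.$

\begin{thm}
\label{thmp}
Suppose that $\int_{-1}^1\phi_u(t)dt=2$ and that $|\phi_u(t)|\leq U|t|^\alpha$ for some $U>0$ and all $t.$

(i) If Condition \ref{os} holds and $g_n\asymp n^{-1/(2\alpha+2\beta)},$ then
\begin{equation*}
\sup_{f\in\Sigma(\alpha,K_\Sigma),\,p\in[0,1)}\ex[(p_{ng_n}-p)^2]\lesssim n^{-(2\alpha+1)/(2\alpha+2\beta)}.
\end{equation*}

(ii) If Condition \ref{ss} holds and $g_n=(4/\gamma)^{1/\beta}(\log n)^{-1/\beta},$ then
\begin{equation*}
\sup_{f\in\Sigma(\alpha,K_\Sigma),\,p\in[0,1)}\ex[(p_{ng_n}-p)^2]\lesssim(\log n)^{-(2\alpha+1)/\beta}.
\end{equation*}
\end{thm}

For ordinary smooth errors GES work with the \emph{split version} of \eqref{fnhg}. In it $\hat p_{ng_n}$ is computed from $X_1,\ldots,X_{\lfloor n/2\rfloor},$ and the function $\phi_{emp}$ displayed in \eqref{fnhg} from the remaining observations. The following main theorem covers both versions.

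\begin{thm}
\label{thmf}
Let $u$ be as in Theorem \ref{thmp}, and suppose that $|\phi_w(t)-1|\leq W|t|^\alpha$ for some $W>0$ and all $t.$ Let $0\leq p^*<1$ and $\epsilon_n=(\log 3n)^{-1}.$

(i) If Condition \ref{os} holds, $h_n\asymp n^{-1/(2\alpha+2\beta+1)}$ and $g_n\asymp n^{-1/(2\alpha+2\beta)},$ then both \eqref{fnhg} and its split version satisfy
\begin{equation*}
\sup_{f\in\Sigma(\alpha,K_\Sigma),\,p\in[0,p^*]}\ex\left[\infint(f_{nh_ng_n}(x)-f(x))^2dx\right]\lesssim n^{-2\alpha/(2\alpha+2\beta+1)}.
\end{equation*}

(ii) If Condition \ref{ss} holds and $h_n=g_n=(4/\gamma)^{1/\beta}(\log n)^{-1/\beta},$ then \eqref{fnhg} satisfies
\begin{equation*}
\sup_{f\in\Sigma(\alpha,K_\Sigma),\,p\in[0,p^*]}\ex\left[\infint(f_{nh_ng_n}(x)-f(x))^2dx\right]\lesssim(\log n)^{-2\alpha/\beta}.
\end{equation*}
\end{thm}

\begin{rem}
All kernels and bandwidths allowed in GES meet these assumptions. GES prove part (i) for the split version only, and expect the unsplit one to require a longer proof. Their formula for the split version, (10) in the arXiv text, omits the factor $\phi_Z(t)$ after $\hat p_{ng_n}.$ This is a misprint, as their proof treats the estimator defined here. \qed
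\end{rem}

Lower risk bounds require upper bounds on $\phi_Z,$ again of two types.

\begin{cnd}
\label{oslb}
There are $d_1,\beta>0$ such that $|\phi_Z(t)|$ and $|\phi_Z'(t)|$ are at most $d_1/(1+|t|^\beta)$ for all $t.$
\end{cnd}

\begin{cnd}
\label{sslb}
There are $d_1,\beta,\gamma>0$ such that $|\phi_Z(t)|$ and $|\phi_Z'(t)|$ are at most $d_1e^{-|t|^\beta/\gamma}$ for all $t.$
\end{cnd}

The infima below run over all estimators based on $X_1,\ldots,X_n.$ The first lower bound is inherited from classical deconvolution, and GES quote it from Theorem 2.14 of \citet{meister}. We include its proof for completeness.

\begin{thm}
\label{lbf}
Let $\alpha\geq1/2$ and $0\leq p^*<1.$ Then
\begin{multline*}
\inf_{\widetilde f_n}\sup_{f\in\Sigma(\alpha,K_\Sigma),\,p\in[0,p^*]}\ex\left[\infint(\widetilde f_n(x)-f(x))^2dx\right]\\
\gtrsim
\begin{cases}
n^{-2\alpha/(2\alpha+2\beta+1)}&\text{under Condition \ref{oslb},}\\
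(\log n)^{-2\alpha/\beta}&\text{under Condition \ref{sslb}.}
\end{cases}
\end{multline*}
\end{thm}

The last two theorems show that the rates in Theorem \ref{thmp} cannot be improved. They hold for all $\alpha,K_\Sigma>0.$

\begin{thm}
\label{lbpss}
Under Condition \ref{sslb},
\begin{equation*}
\inf_{\widetilde p_n}\sup_{f\in\Sigma(\alpha,K_\Sigma),\,p\in[0,1)}\ex[(\widetilde p_n-p)^2]\gtrsim(\log n)^{-(2\alpha+1)/\beta}.
\end{equation*}
In particular, the lower bound is $(\log n)^{-(\alpha+1/2)}$ for standard normal $Z.$
\end{thm}

\begin{thm}
\label{lbpos}
Under Condition \ref{oslb} with $\beta>1/2,$
\begin{equation*}
\inf_{\widetilde p_n}\sup_{f\in\Sigma(\alpha,K_\Sigma),\,p\in[0,1)}\ex[(\widetilde p_n-p)^2]\gtrsim n^{-(2\alpha+1)/(2\alpha+2\beta)}.
\end{equation*}
\end{thm}

\begin{rem}
GES state Theorem \ref{lbpss} for normal $Z$ only. Moreover, their proof of nonnegativity uses that $\int|\tau(t)|dt\to0$ as $\delta\to0,$ in their notation. This integral is of order $\delta^{\alpha-1/2},$ so that step needs $\alpha>1/2.$ The construction below has no such restriction. \qed
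\end{rem}

\section{Proofs}
\label{proofs}

We abbreviate $g_n,h_n,\epsilon_n,\hat p_{ng_n}$ to $g,h,\epsilon,\hat p,$ and put
\begin{equation*}
b=\ex[p_{ng}]-p,\qquad\xi=p_{ng}-\ex[p_{ng}],\qquad\sigma^2=\ex[\xi^2],\qquad J(h)=\int_{-1/h}^{1/h}\frac{dt}{|\phi_Z(t)|^2}.
\end{equation*}

\begin{proof}[Proof of Theorem \ref{thmp}]
This is the computation of GES, except that one variance bound serves both cases. By \eqref{model} and the Cauchy--Schwarz inequality,
\begin{equation}
\label{bias}
|b|=\frac{(1-p)g}{2}\left|\infint\phi_f(t)\phi_u(gt)dt\right|\leq\frac{Ug^{\alpha+1}}{2}\int_{-1/g}^{1/g}|t|^\alpha|\phi_f(t)|dt\lesssim g^{\alpha+1/2}.
\end{equation}
Next, $p_{ng}$ is the mean of the variables $\ell(X_j),$ where $\ell(x)=(g/2)\int e^{itx}\phi_u(gt)/\phi_Z(t)\,dt.$ By Fourier inversion the density of $X$ is at most $(2\pi)^{-1}\int|\phi_Z(t)|dt.$ Hence Parseval's identity gives
\begin{equation}
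\label{var}
\sigma^2\leq\frac{\ex[\ell(X)^2]}{n}\lesssim\frac1n\infint\ell(x)^2dx\lesssim\frac{g^2J(g)}{n}.
\end{equation}
As $\phi_Z$ is continuous and has no zeros, on the whole line we have $|\phi_Z(t)|^{-2}\lesssim1+|t|^{2\beta}$ in case (i) and $|\phi_Z(t)|^{-2}\lesssim e^{3|t|^\beta/\gamma}$ in case (ii). Therefore
\begin{equation}
\label{J}
J(g)\lesssim g^{-2\beta-1}\ \text{ in case (i)},\qquad J(g)\lesssim n^{3/4}/g\lesssim n^{4/5}\ \text{ in case (ii)},
\end{equation}
where the first bound is valid for any bounded sequence of bandwidths. It follows that
\begin{equation}
\label{sigma}
\sigma^2\lesssim g^{2\alpha+1}\ \text{ in case (i)},\qquad\sigma^2\lesssim n^{-1/5}\ \text{ in case (ii)}.
\end{equation}
In both cases $b^2+\sigma^2\lesssim g^{2\alpha+1},$ which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmf}]
We must bound the risk by a multiple of $h^{2\alpha}.$ Splitting the sample changes only the constants in \eqref{bias}--\eqref{sigma}, and these bounds give
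\begin{equation}
\label{rates}
b^2+\frac{\sigma^2}{\epsilon^2}\lesssim h^{2\alpha+1},\qquad\frac{J(h)}{n}\lesssim h^{2\alpha}.
\end{equation}
Indeed, $\epsilon^{-1}=\log3n.$ In case (i) the ratio $g/h$ decays like a power of $n,$ and in case (ii) we have $g=h$ while $n^{-1/5}$ decays faster than any power of $\log n.$

Put
\begin{equation*}
\Delta=\phi_{emp}-\phi_X,\qquad R=\frac{\hat p-p}{1-\hat p},\qquad\text{so that}\qquad\frac{1}{1-\hat p}=\frac{1+R}{1-p}.
\end{equation*}
Here $\phi_{emp}$ is the function displayed in \eqref{fnhg}. By \eqref{model},
\begin{equation*}
\frac{\phi_{emp}-\hat p\,\phi_Z}{(1-\hat p)\phi_Z}=\phi_f+R(\phi_f-1)+\frac{1+R}{1-p}\,\frac{\Delta}{\phi_Z}.
\end{equation*}
Multiply this identity by $\phi_w(ht),$ subtract $\phi_f(t)$ and apply Parseval's identity. We have $\int|\phi_f(t)|^2|\phi_w(ht)-1|^2dt\leq W^2K_\Sigma h^{2\alpha},$ as well as $|\phi_f-1|\leq2$ and $|\phi_w|\leq(1+W)1_{[-1,1]}.$ Thus for every sample
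\begin{equation}
\label{loss}
\infint(f_{nhg}(x)-f(x))^2dx\lesssim h^{2\alpha}+\frac{R^2}{h}+\int_{-1/h}^{1/h}\frac{(1+R)^2|\Delta(t)|^2}{|\phi_Z(t)|^2}dt.
\end{equation}
Since $|R|\leq2/\epsilon$ and $|\Delta|\leq2,$ the right-hand side is bounded uniformly in $p$ and $f$ for each fixed $n.$ We may therefore discard finitely many $n$ and, by \eqref{bias}, assume that $\epsilon\leq1-p^*$ and $|b|\leq(1-p^*)/2$ for all $p$ and $f.$

Now comes the key step. The point $p$ lies in $[-1+\epsilon,1-\epsilon],$ so $|\hat p-p|\leq|p_{ng}-p|\leq|b|+|\xi|.$ Consequently
\begin{equation*}
|R|\leq\frac{|b|+|\xi|}{1-\hat p}\leq\frac{|b|(1+R)}{1-p}+\frac{|\xi|}{\epsilon}\leq\frac{|b|}{1-p^*}+\frac{|R|}{2}+\frac{|\xi|}{\epsilon}.
\end{equation*}
Moving $|R|/2$ to the left and squaring, we obtain
\begin{equation}
\label{key}
R^2\lesssim b^2+\xi^2/\epsilon^2.
\end{equation}

It remains to take expectations in \eqref{loss}. For every $t,$
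\begin{equation}
\label{moments}
\ex[|\Delta(t)|^2]\leq2/n,\qquad\ex[\xi^2|\Delta(t)|^2]\leq4\sigma^2/n.
\end{equation}
The first bound holds because $\Delta(t)$ is a mean of at least $n/2$ independent centred variables $\Delta_j=e^{itX_j}-\phi_X(t)$ with $\ex[|\Delta_j|^2]\leq1.$ For the split version the second bound then follows by independence. Without splitting, $\xi$ is the mean of the variables $\xi_j=\ell(X_j)-\ex[\ell(X_j)],$ and $\ex[\xi_1^2]=n\sigma^2.$ On expanding the product, every term in which some index occurs exactly once has mean zero. Since $|\Delta_1|\leq2,$ this leaves
\begin{align*}
n^4\ex[\xi^2|\Delta(t)|^2]&=n\ex[\xi_1^2|\Delta_1|^2]+n(n-1)\left(\ex[\xi_1^2]\,\ex[|\Delta_1|^2]+2|\ex[\xi_1\Delta_1]|^2\right)\\
&\leq\bigl(4n+3n(n-1)\bigr)\ex[\xi_1^2]\leq4n^3\sigma^2,
\end{align*}
as claimed. By \eqref{loss}, \eqref{key} and \eqref{moments},
\begin{equation*}
\ex\left[\infint(f_{nhg}(x)-f(x))^2dx\right]\lesssim h^{2\alpha}+\frac1h\left(b^2+\frac{\sigma^2}{\epsilon^2}\right)+\left(1+b^2+\frac{\sigma^2}{\epsilon^2}\right)\frac{J(h)}{n},
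\end{equation*}
and this is $\lesssim h^{2\alpha}$ by \eqref{rates}.
\end{proof}

The lower bounds are built from the Cauchy and Fej\'er probability densities,
\begin{align*}
c(x)&=\frac{s}{\pi(s^2+x^2)},&\phi_c(t)&=e^{-s|t|},\\
v_T(x)&=\frac{1-\cos Tx}{\pi Tx^2},&\phi_{v_T}(t)&=(1-|t|/T)_+.
\end{align*}
Note that $N$ is a norm. We fix $s$ so large that $N(c)\leq\sqrt{K_\Sigma}/2,$ and write
\begin{equation*}
I(B)=\int_B\left(|\phi_Z(t)|^2+|\phi_Z'(t)|^2\right)dt.
\end{equation*}

\begin{proof}[Proof of Theorem \ref{lbf}]
This is the usual hypercube argument, cf.\ \citet{hall} and \citet{meister}, and we claim no novelty for it. Take $p=0,$ an integer $m\geq1$ and $a=\eta m^{-\alpha-1/2}$ with $\eta>0.$ Define
\begin{equation*}
f_\theta=c+a\sum_{j=m}^{2m-1}\theta_je_j,\qquad e_j(x)=v_1(x)\cos(2jx),\qquad\theta_j\in\{0,1\}.
\end{equation*}
The transform $\phi_{e_j}(t)=(\phi_{v_1}(t-2j)+\phi_{v_1}(t+2j))/2$ and its derivative are bounded in modulus by the indicator of $B_j=\{t:2j-1\leq|t|\leq2j+1\}.$ These sets have disjoint interiors and lie in $\{t:m\leq|t|\leq4m\}.$ Hence the $e_j$ integrate to zero and are orthogonal, with $\int e_j^2=1/(6\pi),$ and $N(f_\theta-c)^2\lesssim a^2m^{2\alpha+1}=\eta^2.$ Moreover $|f_\theta-c|\leq amv_1\lesssim\eta c,$ because $\alpha\geq1/2$ and $v_1/c$ is bounded. So for a small $\eta$ independent of $m$ we have $f_\theta\geq c/2$ and $f_\theta\in\Sigma(\alpha,K_\Sigma).$

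Let $\widetilde f_n$ be an estimator, which we may assume square integrable, and put $S_j=6\pi\int(\widetilde f_n-c)e_j.$ Bessel's inequality gives
\begin{equation*}
\infint(\widetilde f_n(x)-f_\theta(x))^2dx\geq\frac{1}{6\pi}\sum_{j=m}^{2m-1}(S_j-a\theta_j)^2.
\end{equation*}
Take expectations and average over $\theta.$ In the $j$th term, pair the vectors $\theta$ that differ only in $\theta_j,$ and apply Lemma \ref{twopoint} of the Appendix with $B=B_j.$ This shows that the maximal risk is $\gtrsim ma^2=\eta^2m^{-2\alpha},$ provided $na^2\max_jI(B_j)\lesssim1.$ Under Condition \ref{oslb} we have $I(B_j)\lesssim m^{-2\beta}$ and take $m=\lceil n^{1/(2\alpha+2\beta+1)}\rceil.$ Under Condition \ref{sslb} we have $I(B_j)\lesssim e^{-m^\beta/\gamma}$ and take $m=\lceil(\gamma\log n)^{1/\beta}\rceil.$
\end{proof}

\begin{proof}[Proof of Theorems \ref{lbpss} and \ref{lbpos}]
Let $T\geq1$ and $a=\eta T^{-\alpha-1/2}$ with $0<\eta\leq1/4.$ With $\delta_0$ the unit mass at zero, consider the two laws of $Y$ given by
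\begin{equation*}
(1-2a)c+2av_{2T}\qquad\text{and}\qquad(1-2a)c+av_T+a\delta_0.
\end{equation*}
Their parameters are
\begin{equation*}
p_0=0,\quad f_0=(1-2a)c+2av_{2T},\qquad p_1=a,\quad f_1=\frac{(1-2a)c+av_T}{1-a}.
\end{equation*}
Both $f_0$ and $f_1$ are mixtures of probability densities, and $f_0\geq c/2.$ Since $N(v_T)\leq2T^{\alpha+1/2},$ we have $N(f_i)\leq N(c)+2^{\alpha+5/2}\eta$ for $i=0,1.$ So both belong to $\Sigma(\alpha,K_\Sigma)$ for a small $\eta$ independent of $T.$

The characteristic functions of the two laws differ by
\begin{equation*}
\psi(t)=a\bigl(1+\phi_{v_T}(t)-2\phi_{v_{2T}}(t)\bigr)=a\min\{1,(|t|/T-1)_+\}.
\end{equation*}
(The function $2v_{2T}-v_T$ is the de la Vall\'ee Poussin kernel.) Thus $|\psi|$ and $|\psi'|$ are at most $a1_B,$ where $B=\{t:|t|\geq T\}.$ By Lemma \ref{twopoint} with $S=\widetilde p_n,$ the maximal risk of any estimator is $\gtrsim a^2=\eta^2T^{-2\alpha-1},$ provided $na^2I(B)\lesssim1.$

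Under Condition \ref{oslb} with $\beta>1/2$ we have $I(B)\lesssim T^{1-2\beta},$ and the choice $T=n^{1/(2\alpha+2\beta)}$ proves Theorem \ref{lbpos}. Under Condition \ref{sslb} we have $I(B)\leq2d_1^2e^{-T^\beta/\gamma}\int e^{-|t|^\beta/\gamma}dt,$ and the choice $T=1+(\gamma\log n)^{1/\beta}$ proves Theorem \ref{lbpss}. Finally, the standard normal law satisfies Condition \ref{sslb} with $d_1=1,$ $\beta=2$ and $\gamma=4.$
\end{proof}

\appendix
\section*{Appendix A}

The lemma below combines two known devices. The first is to bound a $\chi^2$-divergence by means of a heavy-tailed baseline density, as in \citet{fan} and GES. The second is a change of measure by the Cauchy--Schwarz inequality, as in \citet{brown}.

\begin{lem}
\label{twopoint}
Let $\phi_Z$ have a bounded derivative. Let $\ex_0$ and $\ex_1$ denote expectations under the parameters $(0,f_0)$ and $(p_1,f_1),$ where $f_0\geq c/2.$ Suppose that $\psi=p_1+(1-p_1)\phi_{f_1}-\phi_{f_0}$ is Lipschitz, and that $|\psi|\leq a1_B$ and $|\psi'|\leq a1_B$ almost everywhere, where $a>0$ and $I(B)<\infty.$ Then every real statistic $S=S(X_1,\ldots,X_n)$ satisfies
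\begin{equation*}
\ex_0[S^2]+\ex_1[(S-a)^2]\geq\frac{a^2}{2}\exp\left(-Cna^2I(B)\right),
\end{equation*}
where $C$ depends only on $s$ and the law of $Z.$
\end{lem}

\begin{proof}
Let $q_0$ and $q_1$ be the two densities of $X.$ Since $s^2+(x-z)^2\leq(1+s^2+z^2)(1+x^2),$
\begin{equation*}
q_0(x)\geq\frac12\ex[c(x-Z)]\geq\frac{\kappa}{1+x^2},\qquad\kappa=\frac{s}{2\pi}\ex\left[\frac{1}{1+s^2+Z^2}\right]>0.
\end{equation*}
The Fourier transform of $q_1-q_0$ is the Lipschitz function $\psi\phi_Z,$ which is square integrable together with its derivative. Parseval's identity therefore gives
\begin{equation*}
\chi^2:=\infint\frac{(q_1-q_0)^2}{q_0}dx\leq\frac{1}{2\pi\kappa}\infint\left(|\psi\phi_Z|^2+|(\psi\phi_Z)'|^2\right)dt\leq\frac{3a^2I(B)}{2\pi\kappa}.
\end{equation*}
The likelihood ratio $L=\prod_{j=1}^nq_1(X_j)/q_0(X_j)$ has $\ex_0[L^2]=(1+\chi^2)^n\leq e^{n\chi^2}.$ From $a\leq|S|+|S-a|$ we get
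\begin{equation*}
a\leq\ex_0[L|S|]+\ex_1[|S-a|]\leq e^{n\chi^2/2}\left(\sqrt{\ex_0[S^2]}+\sqrt{\ex_1[(S-a)^2]}\right).
\end{equation*}
Squaring yields the claim with $C=3/(2\pi\kappa).$
\end{proof}

\begin{thebibliography}{99}

\bibitem[Brown and Low(1996)]{brown}
L.~D. Brown and M.~G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.}, 24:2524--2535, 1996.

\bibitem[Cai and Jin(2010)]{cai}
T.~T. Cai and J.~Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.}, 38:100--145, 2010.

\bibitem[Costa et~al.(2019)]{costa}
M.~Costa, S.~Gadat, P.~Gonnord and L.~Risser. Cytometry inference through adaptive atomic deconvolution. \emph{J. Nonparametr. Stat.}, 31:506--547, 2019.

\bibitem[van Es et~al.(2008)]{ejs}
B.~van Es, S.~Gugushvili and P.~Spreij. Deconvolution for an atomic distribution. \emph{Electron. J. Stat.}, 2:265--297, 2008.

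\bibitem[Fan(1991)]{fan}
J.~Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.}, 19:1257--1272, 1991.

\bibitem[Feller(1971)]{feller}
W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd edition. Wiley, New York, 1971.

\bibitem[Gugushvili et~al.(2011)]{ges}
S.~Gugushvili, B.~van Es and P.~Spreij. Deconvolution for an atomic distribution: rates of convergence. \emph{J. Nonparametr. Stat.}, 23:1003--1029, 2011. arXiv:1007.1906.

\bibitem[Hall and Meister(2007)]{hall}
P.~Hall and A.~Meister. A ridge-parameter approach to deconvolution. \emph{Ann. Statist.}, 35:1535--1558, 2007.

\bibitem[Lee et~al.(2010)]{lee}
M.~Lee, H.~Shen, C.~Burch and J.~S. Marron. Direct deconvolution density estimation of a mixture distribution motivated by mutation effects distribution. \emph{J. Nonparametr. Stat.}, 22:1--22, 2010.

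\bibitem[Meister(2009)]{meister}
A.~Meister. \emph{Deconvolution Problems in Nonparametric Statistics}. Springer, Berlin, 2009.

\end{thebibliography}

\end{document}
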